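# A Universal Protocol for Model-Agnostic Federated Learning with Optimal Round Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can agents with different models and different data learn together when each model offers nothing but *fit* and *predict*? Afonin and Karimireddy raised this question and studied it for kernel regression, where natural distillation schemes fall short of centralized training. We answer it for arbitrary black-box classifiers trained by approximate risk minimization. We give a differentially private protocol that leaves every agent with a single model, trained by its own learner. Up to the learners' optimization error, its expected risk on the combined data is within $\gamma$ of the best predictor that all agents can represent. Any reference sampler, even white noise, can take the place of representative public data. If the data densities are at most $\rho$ times the reference density, the protocol takes $O(\log(2\rho)/\gamma)$ rounds and a number of predictions nearly linear in $\rho$.

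We then prove matching lower bounds. Every protocol that keeps raw examples away from the other agents' learners needs $\Omega(\log\rho/\gamma)$ rounds, even with unlimited messages. It must also query $\Omega(\rho)$ inputs, and in general it cannot compete with predictors that only one agent can represent.

## 1 Introduction

> "Speech belongs half to the speaker, half to the listener." - Essays, Michel de Montaigne.

In federated learning, several data holders (agents) train on their combined data without pooling it. Standard methods average parameters, so everyone must adopt one architecture. A hospital that runs a random forest cannot work this way with one that runs a neural network.

Afonin and Karimireddy (2022) proposed a universal interface with two calls, *fit* and *predict*. They asked whether it lets each agent train its own model on the combined data, without representative public data. For two kernel regressors they found that alternating distillation degrades and that averaged distillation has a biased limit. Their remedy required an infinite ensemble, and they named data heterogeneity as the main obstacle. This leaves the general question:

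<p align="center"><i>What can arbitrary learners achieve together through fit and predict, and at what cost?</i></p>

**Simple approaches.** One could distill on each agent's own inputs, but a teacher may know nothing about them. One could also have each agent publish synthetic data that its own model cannot tell from its real data. This works when everyone uses the same learner (Proposition 2). A student with a different architecture, however, can fit artifacts of the synthetic data that the teacher cannot see. Our protocol therefore makes the synthetic data respond to the student. Teachers keep it realistic while moving it towards the student's mistakes.

**Contributions.** The main results are as follows.

- We give a protocol, *reweighted knowledge distillation* (RKD), for any number of agents, arbitrary nonconvex model classes and arbitrary data heterogeneity. Each agent obtains one model of its own type, and all messages are differentially private (Theorem 1).
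- We determine the round complexity of the problem: it is $\Theta(\log\rho/\gamma)$ (Theorems 1 and 3). The lower bound places no restriction on the form or length of messages.
- We separate the roles of the two kinds of heterogeneity. With a shared learner, one exchange suffices however different the data are. Model heterogeneity forces interaction, and the distance from the data to the reference sets how much.
- We show that the two remaining costs of RKD are unavoidable. These are a search through about $\rho$ inputs and an error term for model mismatch (Theorem 4).

## 2 Related work

**Distillation in federated learning.** FedMD (Li and Wang, 2019) and FedDF (Lin et al., 2020) distill on auxiliary data, and FedGen (Zhu et al., 2021) learns a generator. Park et al. (2024) prove nearly minimax rates for a common kernel with public unlabeled inputs. Fang et al. (2026) allow different architectures under a frozen-kernel assumption. They reach a neighborhood of stationarity whose size grows with data heterogeneity. We know of no earlier optimal guarantee for different black-box learners. Distributed boosting handles general classes by transmitting examples (Balcan et al., 2012; Kane et al., 2019).

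**Private synthetic data.** Our teachers use multiplicative weights over examples (Hardt et al., 2012). Public reference distributions were used for this purpose by Haghtalab et al. (2020) and Liu et al. (2021). Neel et al. (2019) and Block et al. (2024) give oracle-efficient private algorithms for one curator and one class. Our privacy mechanism combines teacher committees (Papernot et al., 2017; Jordon et al., 2019) with the exponential mechanism (McSherry and Talwar, 2007). We claim no novelty for these ingredients.

**Acceleration.** The usual multiplicative-weights analysis gives $O(\log\rho/\gamma^2)$ rounds. To save a factor $1/\gamma$ we use the area-convex regularizer of Sherman (2017), developed further by Jambulapati et al. (2019) and Jambulapati and Tian (2023), together with optimistic updates (Rakhlin and Sridharan, 2013). The area-convexity papers solve explicitly given box-simplex games. Here each side of the game is hidden behind a different agent's approximate learner, so we give a direct analysis in which their errors do not accumulate.

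**Lower bounds.** Chains whose links alternate between two machines appear in Arjevani and Shamir (2015), for convex optimization under a structural assumption on the algorithm. We also borrow small offsets that hide later links from Nemirovski (1994), and hidden random subsets from lower bounds for parallel boosting (Karbasi and Larsen, 2024).

## 3 Framework and setup

**Notation.** Examples lie in $\mathcal Z=\mathcal X\times\{\pm1\}$. We take $\mathcal X$ countable for simplicity. For a signed measure $w$ and a function $f$, let $\langle w,f\rangle=\sum_z w(z)f(z)$, and let $fw$ be the measure $z\mapsto f(z)w(z)$. A model is a function $h:\mathcal X\to[-1,1]$, with loss
$$\ell_h(x,y)=\tfrac12(1-yh(x)).$$
For hard predictions this is the zero-one loss.

**Data.** Agent $i\in[M]$ has $n$ independent examples from a distribution $D_i$. The $D_i$ are arbitrary and may have disjoint supports. The common objective is
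$$L(h)=\frac1M\sum_{i}\langle D_i,\ell_h\rangle .$$

**Learners.** Agent $i$ has a procedure $\mathrm{fit}_i$ and a class $\mathcal H_i$, which the protocol need not know. Given a weighted dataset $w$ with $\|w\|_1\le1$, the procedure uses fresh coins to return a model $h$ with
$$\mathbb E\langle w,\ell_h\rangle\le\inf_{h'\in\mathcal H_i}\langle w,\ell_{h'}\rangle+\tau. \tag{1}$$
Since $\ell_h(x,-y)=1-\ell_h(x,y)$, a negative weight is just a flipped label. We may therefore allow signed $w$. Only agent $i$ can call $\mathrm{fit}_i$. Anyone who receives a model can call *predict* on it.

All the classes and all outputs of the learners lie in a class $\mathcal G$ of capacity $d\ge1$. This means that, for all $m$ and $z_1,\dots,z_m$, and independent uniform signs $\sigma_a$,
$$\mathbb E\sup_{h\in\mathcal G}\Big|\frac1m\sum_a\sigma_a\ell_h(z_a)\Big|\le\sqrt{d/m}.$$
For hard predictions one can take $d$ proportional to the VC dimension.

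**Data heterogeneity.** All agents can sample a reference distribution $\pi$ on $\mathcal Z$. We measure its distance to the data by
$$R\ge\frac1M\sum_i\mathrm{KL}(D_i\|\pi),\qquad\text{or by $\rho$ such that } D_i\le\rho\pi\text{ for all }i.$$
White noise on $p$-bit inputs, with random labels, has $\rho\le2^{p+1}$ for all data. Representative inputs with random labels have $\rho\le2M$.

**Model heterogeneity.** Agent $i$ can distinguish two distributions to the extent
$$\mathrm{disc}_i(q,q')=\sup_{h\in\mathcal H_i}|\langle q-q',\ell_h\rangle|.$$
This is a discrepancy of the kind used in domain adaptation (Ben-David et al., 2010). For $B\ge1$, define the *mismatch* of a model by
$$\Delta_B(h)=\frac1M\sum_i\sup_q\big\{\langle q-D_i,\ell_h\rangle-B\,\mathrm{disc}_i(q,D_i)\big\}, \tag{2}$$
where $q$ ranges over distributions.

The $i$-th term vanishes if $h\in\mathcal H_i$. More generally, it is at most $\xi$ if $\|h-\sum_r a_rh_r\|_\infty\le\xi$ for some $h_r\in\mathcal H_i$ with $\sum_r|a_r|\le B$. Thus a partner need only be able to approximate $h$ by an ensemble.

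## 4 Reweighted knowledge distillation

We describe the protocol for one student $j$. Every agent, including $j$, acts as a teacher. The copies for the $M$ students run in parallel.

**Algorithm.** The parameters are $B$ and integers $T,S,m,J$. Put $\eta=S^{-1/2}$ and $\psi(u)=u-u^2/2$. Agent $i$ splits its $n=Jm$ examples into $J$ shards of size $m$, with empirical distributions $\hat D_{i,1},\dots,\hat D_{i,J}$.

Teacher $i$ maintains a synthetic distribution $q_t^i$, and the student maintains the loss function $f_t$ of an ensemble. Start from $q_0^i=\pi$ and $f_{-1}=f_0=0$. For $t=1,\dots,T$:

**a. Teachers move weight towards the student's mistakes.** Let $g_t=f_{t-1}+\psi(f_{t-1})-\psi(f_{t-2})$. For $u:\mathcal Z\to[-1,1]$, define the distribution
$$q^i[u]\ \propto\ q^i_{t-1}\exp\big((g_t-Bu)/13\big).$$

**b. Teachers keep the data realistic.** Teacher $i$ starts from $u_0=0$ and repeats the following for $s=0,\dots,S-1$.

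- Draw $m$ examples from $q^i[u_s]$, with empirical distribution $\hat q$.
- For each shard $l$, compute $h^\pm=\mathrm{fit}_i(\pm(\hat D_{i,l}-\hat q)/2)$. Of the two functions $\pm(\ell_{h^\pm}-\langle\hat D_{i,l},\ell_{h^\pm}\rangle)$, let $v_{s,l}$ be the one with the larger mean under $\hat q$.
- Set $v_s=\frac1J\sum_lv_{s,l}$ and $u_{s+1}=(1-\eta)u_s+\eta v_s$.

It then picks $c_t^i$ uniformly from $u_0,\dots,u_{S-1}$ and sets $q_t^i=q^i[c_t^i]$.

**c. Teachers send synthetic examples.** Each teacher sends $S$ fresh batches of size $m$ from $q_t^i$, and $S$ more from $q_{t-1}^i$. Let $\hat q_s$ and $\hat q'_s$ be the empirical distributions of the $s$-th batches of the two kinds, averaged over teachers.

**d. The student trains.** It starts from $u_0=\ell_h$, where $h=\mathrm{fit}_j(0)$. For $s=0,\dots,S-1$ it computes
$$h_s=\mathrm{fit}_j\Big(\tfrac13\big[(1+u_s)\hat q_s-f_{t-1}\hat q'_s\big]\Big),\qquad u_{s+1}=(1-\eta)u_s+\eta\,\ell_{h_s}.$$
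It picks $f_t$ uniformly from $u_0,\dots,u_{S-1}$ and sends the corresponding weighted ensemble to the teachers.

At the end, the student picks $t\in[T]$ uniformly and draws one model $\hat h_j$ from the ensemble $f_t$ according to its weights.

Each iteration takes two rounds of communication. All the functions above can be evaluated with *predict*. The exponents are bounded, so the draws can be made by rejection sampling from $\pi$.

### 4.1 Theoretical analysis

**Theorem 1.** *Let $\gamma\in(0,1]$, $B\ge1$ and $J\ge1$. Run RKD with*
$$T=\lceil(26R+4)/\gamma\rceil,\qquad S=\lceil(24B^2/\gamma)^2\rceil,\qquad m=\lceil d(144B/\gamma)^2\rceil.$$

*(i) After $2T$ rounds, every agent $j$ holds a single output $\hat h_j$ of its own learner with*
$$\mathbb E\,L(\hat h_j)\le\inf_{h\in\mathcal H_j}\{L(h)+\Delta_B(h)\}+5B\tau+\gamma.$$

*(ii) Suppose $D_i\le\rho\pi$ for all $i$. Replace $\pi$ by the empirical distribution of a public pool of $\lceil2\rho m\rceil$ draws from $\pi$. Then (i) holds with $R=\ln(3\rho)$. Each agent makes $O(MTSJ)$ calls to fit and $O(\rho mMTSJ)$ predictions.*

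*(iii) Let $\varepsilon\in(0,1]$, $\delta\in(0,1/e]$ and $J\ge BT\sqrt{24MTSm\ln(1/\delta)}/\varepsilon$. Then the messages and final models are together $(\varepsilon,\delta)$-differentially private with respect to changing one example. This holds even if the learners violate (1) or memorize their inputs.*

In particular, suppose the best model in $\mathcal H_j$ also belongs to the other agents' classes. Taking $B=1$, agent $j$ matches centralized training up to $5\tau+\gamma$. It need not know what the classes have in common. With white noise on $p$-bit inputs, this takes $O(p/\gamma)$ rounds and no public data at all.

The number of rounds does not depend on $d$, $B$, $M$ or the privacy level. Without privacy, $n=O(B^2d/\gamma^2)$ examples per agent suffice. With privacy, it suffices to have
$$n=O\!\left(\frac{B^6\,(d(1+R))^{3/2}\sqrt{M\ln(1/\delta)}}{\varepsilon\,\gamma^{11/2}}\right).$$
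We have not optimized these exponents.

**Remark.** The proof uses only that losses lie in $[0,1]$ and that (1) holds for signed weights. It therefore covers multiclass and bounded regression losses whenever the learners accept such weights.

### 4.2 Connection to games and self-distillation

The student minimizes its loss on the synthetic data. The teachers maximize it, but pay a penalty $B\,\mathrm{disc}_i$ for any departure from the real data that they can detect. The real distribution is available to them at no penalty, so a student that does well in this game does well on real data. Conversely, by (2), they cannot make a model with small mismatch look much worse than it is.

Write $q_t=\frac1M\sum_iq_t^i$. Up to a constant, step d approximately minimizes
$$\langle q_t,u\rangle+\tfrac12\langle q_{t-1},(u-f_{t-1})^2\rangle+\tfrac12\langle q_t-q_{t-1},u^2\rangle .$$
The middle term is a squared distillation loss towards the student's previous ensemble. It keeps the student stable on the examples that the teachers currently weight. The teachers can then anticipate its next move, which gives the rate $1/T$.

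When there is no model heterogeneity, the student's feedback is unnecessary. This is essentially the classical synthetic-data argument.

**Proposition 2.** *Suppose all agents use the same learner, and its outputs lie in its class $\mathcal H$. Then one message from each teacher gives expected risk at most $\inf_{\mathcal H}L+O(\tau+\gamma)$.*

## 5 Limits of the interface

We now take two agents, a finite $\mathcal X$ and uniform $\pi$. In each round of a protocol, both agents compute locally, with adaptive calls to their own *fit* and to *predict* on any inputs. They then exchange arbitrary messages and models. The output $\hat h$ may be any predictor built from everything either agent has seen. Bounds on the number of calls are worst-case bounds.

Some restriction is needed to rule out centralized training, and we use a weak one. A **leak** occurs if an agent calls *fit* on a dataset containing an input from the other agent's sample. Differentially private protocols rarely leak when $\mathcal X$ is large (Appendix C.4).

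### 5.1 Model heterogeneity forces interaction

**Theorem 3.** *Let $\gamma\in(0,1/16]$, $\tau\in(0,1]$, $\rho\ge200$ and $|\mathcal X|\ge22\rho n^2/\gamma^3$. Consider any randomized protocol with at most $Q$ calls to fit and fewer than*
$$K=\Big\lfloor\frac{\ln(\rho/8)}{24\gamma}\Big\rfloor$$
*rounds. There is an instance with $D_1,D_2\le\rho\pi$, learners satisfying (1), capacity $d=O((K/\tau)^2\ln(KQ/\gamma))$, and a model $h^\star\in\mathcal H_1\cap\mathcal H_2$ such that*
$$\mathbb E\,L(\hat h)+\Pr(\mathrm{leak})>L(h^\star)+2\gamma .$$

The capacity grows only logarithmically in $Q$. Hence the theorem applies to every protocol whose number of fits is subexponential in $d$. Together with Theorem 1, applied with $\gamma/2$ and $\tau\le\gamma/10$, it shows that **the optimal number of rounds is $\Theta(\log\rho/\gamma)$.**

The proof hides both agents' data at the center of a chain of nested random sets. Each set keeps a $1-\Theta(\gamma)$ fraction of the previous one. The mean of $h^\star$ on the even sets equals its value on agent 1's data, and on the odd sets it equals its value on agent 2's data. At every step one agent's learner sees nothing left to correct, and only the other agent can move further.

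### 5.2 Search and mismatch are unavoidable

**Theorem 4.** *The following hold for protocols with any number of rounds.*

*(a) Let $\rho\ge8$ and $|\mathcal X|\ge22\cdot16^3\rho n^2$. Suppose a protocol submits at most $\rho/512$ distinct inputs outside the two samples to fit and predict during training. There is an instance with $D_1,D_2\le\rho\pi$, in which both agents use the same exact risk minimizer over three models, one of which has zero risk, and yet*
$$\mathbb E\,L(\hat h)+\Pr(\mathrm{leak})>3/8 .$$

*(b) Let $\theta,\tau\in(0,1]$, $\xi\in(0,1/2)$ and $|\mathcal X|\ge n/\xi$. For any protocol with at most $Q$ calls to fit, there is an instance with $\rho=2$, capacity $d=O(\tau^{-2}\ln(Q/\xi))$, and $h^\star\in\mathcal H_1$ such that $\Delta_B(h^\star)=\theta/2$ for all $B\ge1$ and*
$$\mathbb E\,L(\hat h)+\Pr(\mathrm{leak})\ge L(h^\star)+\tfrac12\Delta_B(h^\star)-2\xi .$$

By (a), the pool size in Theorem 1 has the optimal dependence on $\rho$. By (b), the mismatch term is optimal up to a factor of two in the worst case.

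## 6 Conclusion

A universal protocol based on *fit* and *predict* exists. It tolerates arbitrary data heterogeneity, returns a single model to each agent, and uses the optimal number of rounds.

It does not achieve everything one might hope for, and no protocol can. An agent cannot in general learn from a partner whose model is blind to the target. When the reference is far from the data, the local search is long, and for white noise it can be exponential in the input length. Efficient methods must therefore use a better reference or more than the two calls. In RKD the only expensive operation is drawing from $q^i[u]$, so an efficient sampler for these distributions would make every cost polynomial. Our lower bounds are worst-case over learners, and we have not run experiments.

## Appendix A: Accuracy of RKD

Put $\zeta=3\sqrt{d/m}$ and $\mathrm{dev}(q,q')=\sup_{h\in\mathcal G}|\langle q-q',\ell_h\rangle|$. Let $\hat q$ be the empirical distribution of $m$ independent draws from $q$. For any fixed function $\varphi$ with $|\varphi|\le1$, symmetrization and the contraction principle give
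$$\mathbb E\sup_{h\in\mathcal G}|\langle\hat q-q,\varphi\ell_h\rangle|\le2\sqrt{d/m}\le\zeta. \tag{3}$$

Fix $h\in\mathcal H_j$ and put $f^\star=\ell_h$. We compare the teachers with distributions $q_i^\star$, possibly random, such that
$$\frac1M\sum_i\mathrm{KL}(q_i^\star\|q_0^i)\le R,\qquad \mathbb E\,\mathrm{dev}(q_i^\star,D_i)\le\zeta. \tag{4}$$
For part (i) we take $q_i^\star=D_i$. Finally, define
$$G_t^i=\langle(1+f_t)q_t^i-f_{t-1}q_{t-1}^i,\ f_t-f^\star\rangle .$$

### A.1 The outer loop

**Lemma 5.** *On every run and for every $i$,*
$$\sum_{t=1}^T\Big[\langle q_i^\star,f_t\rangle-\langle q_t^i,f^\star\rangle+B\langle q_t^i-q_i^\star,c_t^i\rangle\Big]\le13\,\mathrm{KL}(q_i^\star\|q_0^i)+2+\sum_{t=1}^TG_t^i .$$

*Proof.* Drop the index $i$. Write
$$e_t=f_t-f_{t-1},\qquad a_t=\psi(f_t)-\psi(f_{t-1}),\qquad b_t=\tfrac12(f_t^2-f_{t-1}^2),$$
$$\kappa_t=\mathrm{KL}(q_t\|q_{t-1}),\qquad V_t=\langle q_{t-1},e_t^2\rangle .$$
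Then $e_0=a_0=0$ and $e_t=a_t+b_t$. Since $f_t\in[0,1]$, both $|a_t|$ and $|b_t|$ are at most $\min\{|e_t|,\frac12\}$.

*The teacher.* The function $13\ln(q_t/q_{t-1})$ equals $g_t-Bc_t$ up to a constant. Hence
$$\langle q^\star-q_t,g_t-Bc_t\rangle=13\big[\mathrm{KL}(q^\star\|q_{t-1})-\mathrm{KL}(q^\star\|q_t)-\kappa_t\big].$$
Summing over $t$ gives
$$\sum_t\langle q^\star-q_t,g_t-Bc_t\rangle\le13\,\mathrm{KL}(q^\star\|q_0)-13\sum_t\kappa_t. \tag{5}$$

*The teacher's forecast.* We have $f_t-g_t=a_t-a_{t-1}+b_t$. Summation by parts gives
$$\sum_t\langle q^\star-q_t,f_t-g_t\rangle=\langle q^\star,a_T+\tfrac12f_T^2\rangle-\langle q_T,a_T\rangle+\sum_t\langle q_t-q_{t-1},a_{t-1}\rangle-\sum_t\langle q_t,b_t\rangle. \tag{6}$$
The first two terms on the right total at most $3/2$.

*The student.* Put $P_t=\langle q_t,f_t(f_t-f^\star)\rangle$. Using $f_{t-1}e_t=b_t-e_t^2/2$, we get
$$G_t=\langle q_t,f_t-f^\star\rangle+P_t-P_{t-1}-\langle q_{t-1},b_t\rangle+\tfrac12V_t .$$
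Since $P_0=0$ and $P_T\ge-1/4$,
$$\sum_t\langle q_t,f_t-f^\star\rangle\le\sum_tG_t+\tfrac14+\sum_t\langle q_{t-1},b_t\rangle-\tfrac12\sum_tV_t. \tag{7}$$

The left sides of (5), (6) and (7) add up to the left side of the lemma. It therefore remains to prove
$$\sum_t\langle q_t-q_{t-1},a_{t-1}-b_t\rangle\le13\sum_t\kappa_t+\tfrac12\sum_tV_t. \tag{8}$$

Let $|u|\le1\le\lambda$. The variational formula for relative entropy gives $\langle q_t,u/\lambda\rangle\le\kappa_t+\ln\langle q_{t-1},\exp(u/\lambda)\rangle$. Since $\exp(x)\le1+x+x^2$ on $[-1,1]$, it follows that
$$\langle q_t-q_{t-1},u\rangle\le\lambda\kappa_t+\langle q_{t-1},u^2\rangle/\lambda .$$
With $\lambda=1$ and $u=e_t^2$, this yields $\langle q_t,e_t^2\rangle\le2V_t+\kappa_t$. With $\lambda=12$ and $u=a_{t-1}-b_t$, it bounds the left side of (8) by
$$12\sum_t\kappa_t+\tfrac16\sum_t\big(\langle q_{t-1},e_{t-1}^2\rangle+V_t\big)\le12\sum_t\kappa_t+\tfrac16\sum_t(3V_t+\kappa_t).$$
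This proves (8). ∎

### A.2 The inner loops

Both inner loops are Frank–Wolfe iterations, and we use the standard bound on their average gap. Suppose that $\Phi$ takes values in an interval of length $V$ and that
$$\Phi(u_{s+1})\le\Phi(u_s)+\eta\langle\nabla\Phi(u_s),v_s-u_s\rangle+\beta\eta^2 .$$
Summing over $s$ and using $\eta=S^{-1/2}$ gives
$$\frac1S\sum_{s=0}^{S-1}\langle\nabla\Phi(u_s),u_s-v_s\rangle\le\frac{V+\beta}{\sqrt S}. \tag{9}$$

**Lemma 6.** *For every $t$, $\ \mathbb E\frac1M\sum_iG_t^i\le3\tau+6\zeta+3/\sqrt S$.*

*Proof.* On $[0,1]$-valued functions, let $\Phi(u)=\langle q_t,u+u^2/2\rangle-\langle q_{t-1},f_{t-1}u\rangle$. Its gradient is the measure $(1+u)q_t-f_{t-1}q_{t-1}$. Inequality (9) holds with $v_s=\ell_{h_s}$, $V=5/2$ and $\beta=1/2$.

The $s$-th batches are fresh given $u_s$. By (3), replacing $\nabla\Phi(u_s)$ by its empirical version changes the integrals of the losses in $\mathcal G$ by at most $3\zeta$ in expected supremum. The empirical version has total variation norm at most $3$, so (1) gives
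$$\mathbb E\langle\nabla\Phi(u_s),\ell_{h_s}-f^\star\rangle\le3\tau+6\zeta .$$
Average over $s$ and add (9). The result follows because $f_t$ is a uniformly chosen $u_s$ and $\frac1M\sum_iG_t^i=\langle\nabla\Phi(f_t),f_t-f^\star\rangle$. ∎

**Lemma 7.** *For all $i$ and $t$,*
$$\mathbb E\langle q_t^i-q_i^\star,c_t^i\rangle\ge\mathbb E\,\mathrm{disc}_i(q_t^i,D_i)-2\tau-5\zeta-3B/\sqrt S .$$

*Proof.* On $[-1,1]$-valued functions, let
$$\Phi(u)=\tfrac{13}B\ln\big\langle q^i_{t-1},\exp((g_t-Bu)/13)\big\rangle .$$
Then $\nabla\Phi(u)=-q^i[u]$, and we may take $V=2$. The increment $u_{s+1}-u_s$ lies in $[-2\eta,2\eta]$, so Hoeffding's lemma allows $\beta=2B/13$. By (9),
$$\frac1S\sum_s\langle q^i[u_s],v_s-u_s\rangle\le3B/\sqrt S. \tag{10}$$

By (1), $\mathbb E\langle\hat q,v_{s,l}\rangle\ge\mathbb E\,\mathrm{disc}_i(\hat q,\hat D_{i,l})-2\tau$. Replace $\hat q$ by $q^i[u_s]$ on both sides, and replace $\hat D_{i,l}$ by $D_i$ on the right. Each of these three replacements costs at most $\zeta$ by (3). Averaging over $l$,
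$$\mathbb E\langle q^i[u_s],v_s\rangle\ge\mathbb E\,\mathrm{disc}_i(q^i[u_s],D_i)-2\tau-3\zeta .$$
Together with (10), this gives
$$\mathbb E\langle q_t^i,c_t^i\rangle\ge\mathbb E\,\mathrm{disc}_i(q_t^i,D_i)-2\tau-3\zeta-3B/\sqrt S .$$

Finally, on every run, $\langle q_i^\star,v_{s,l}\rangle\le\mathrm{dev}(q_i^\star,D_i)+\mathrm{dev}(\hat D_{i,l},D_i)$ for all $s$. Since $c_t^i$ is a convex combination of $0$ and the $v_s$, (3) and (4) give $\mathbb E\langle q_i^\star,c_t^i\rangle\le2\zeta$. ∎

### A.3 Proof of Theorem 1(i) and (ii)

Each $f_t$ is a convex combination of losses from $\mathcal G$. By the choice of $\hat h_j$ and by (4),
$$\mathbb EL(\hat h_j)=\frac1{MT}\sum_{i,t}\mathbb E\langle D_i,f_t\rangle\le\frac1{MT}\sum_{i,t}\mathbb E\langle q_i^\star,f_t\rangle+\zeta .$$
Lemmas 5, 6 and 7 bound the right side by
$$\frac1{MT}\sum_{i,t}\mathbb E\big[\langle q_t^i,f^\star\rangle-B\,\mathrm{disc}_i(q_t^i,D_i)\big]+\frac{13R+2}T+(3+2B)\tau+(7+5B)\zeta+\frac{3+3B^2}{\sqrt S}.$$
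By (2), the first term is at most $L(h)+\Delta_B(h)$. The other four are at most $\gamma/2$, $5B\tau$, $\gamma/4$ and $\gamma/4$. This proves (i).

For (ii), the lemmas hold unchanged, and we only need to construct distributions satisfying (4). Mark each pool point $z$ independently with probability $D_i(z)/(\rho\pi(z))$. Given their number, the marked points are independent draws from $D_i$. That number is binomial with mean at least $2m$, so it is below $m$ with probability at most $\exp(-m/4)\le m^{-1/2}$.

Let $q_i^\star$ be the empirical distribution of the first $m$ marked points, or of the whole pool if there are fewer. Then $q_i^\star\le3\rho\,q_0^i$, so the relative entropy is at most $\ln(3\rho)$. Also,
$$\mathbb E\,\mathrm{dev}(q_i^\star,D_i)\le2\sqrt{d/m}+m^{-1/2}\le\zeta .$$
For the counts, each agent trains or receives $O(MTSJ)$ models. It evaluates each one on the pool and on at most one shard. ∎

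### A.4 Proof of Proposition 2

Each teacher runs steps a and b alone, with $g_t=0$ and $B=1$. Inequality (5) and Lemma 7 still hold. Let $\bar q^i=\frac1T\sum_tq_t^i$. By convexity of the discrepancy,
$$\frac1M\sum_i\mathbb E\,\mathrm{disc}_i(\bar q^i,D_i)\le\frac{13R}T+2\tau+5\zeta+\frac3{\sqrt S}=O(\tau+\gamma).$$
Each teacher sends $m$ draws from $\bar q^i$, and the student fits their union. Its output and every competitor lie in $\mathcal H$. Its expected excess risk is therefore at most twice the quantity above plus $2\zeta+\tau$. ∎

## Appendix B: Privacy of RKD

We prove Theorem 1(iii). Change one example of agent $i$. Fix the other agents' data and coins, the coins of all fits, and the coins used to select iterates and outputs. Treat all synthetic draws of agent $i$, including those in step b, as published. There are $N=3MTSm$ of them, and every message and final model is a function of them.

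Fix the earlier draws. The functions $g_t$ are then the same for both datasets, and $v_{s,l}$ differs only for the shard containing the changed example. So every $v_s$, every teacher iterate $u_s$ and every $c_t^i$ changes by at most $2/J$ pointwise.

The next draw has a distribution proportional to $q_0^i\exp(F)$, where $F$ is a sum of at most $T$ terms of the form $(g_t-Bu)/13$. Thus $F$ changes by at most $2BT/(13J)$. After normalization, each probability changes by a factor of at most $\exp(\varepsilon_0)$, where
$$\varepsilon_0=BT/J\le\varepsilon/\sqrt{8N\ln(1/\delta)} .$$

The advanced composition theorem (Dwork et al., 2010) states that $N$ adaptively chosen $\varepsilon_0$-private steps are together $(\varepsilon',\delta)$-private, where
$$\varepsilon'=\varepsilon_0\sqrt{2N\ln(1/\delta)}+N\varepsilon_0(\exp(\varepsilon_0)-1).$$
Here $\varepsilon'\le\varepsilon/2+2N\varepsilon_0^2\le\varepsilon$. Averaging over the fixed coins preserves the guarantee. ∎

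## Appendix C: Lower bounds

### C.1 Random instances

Give each $x\in\mathcal X$ an independent *type* from a common finite distribution. Two special types each have probability $\alpha\ge4/\rho$. Let $A_1$ and $A_2$ be the sets of inputs with these types. Take $D_1$ uniform on $A_1\times\{+1\}$ and $D_2$ uniform on $A_2\times\{-1\}$. The *merged types* are obtained by identifying the two special types.

In the *planted law*, we instead first choose $2n$ distinct uniform inputs as the two samples and give them the appropriate special types. All other types are drawn independently as before.

**Lemma 8.** *Let $\gamma\le1/16$ and $|\mathcal X|\ge22\rho n^2/\gamma^3$. Suppose a predictor $\tilde h$ is determined by the samples, the protocol's coins and the merged types. Suppose also that, under the planted law,*
$$\Pr(\text{no leak and }\hat h\ne\tilde h)\le\gamma/4 .$$
*Then some fixed assignment of types has $D_1,D_2\le\rho\pi$ and $\mathbb EL(\hat h)+\Pr(\mathrm{leak})>\frac12-2\gamma$.*

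*Proof.* Put $\mu=\alpha|\mathcal X|\ge88n^2/\gamma^3$. Let $E$ be the event that both $|A_i|$ lie within $\gamma\mu/(4n)$ of $\mu$. Under the original law, Chebyshev's inequality gives $\Pr(E^c)\le32n^2/(\gamma^2\mu)\le8\gamma/22$. On $E$ we have $D_i/\pi\le4/\alpha\le\rho$, and a sample input repeats with probability at most $2n^2/\mu\le\gamma/22$.

Consider an assignment in $E$ of probability $p$, together with consistent samples that have no repeats. This outcome has original probability $p|A_1|^{-n}|A_2|^{-n}$ and planted probability at least $p\mu^{-2n}$. The ratio is at most $(1-\gamma/(4n))^{-2n}\le2$.

Now work under the planted law, and let
$$W=\sum_{x\text{ outside the samples}}\tilde h(x)\big(\mathbf 1_{A_1}(x)-\mathbf 1_{A_2}(x)\big).$$
Given the samples, coins and merged types, the nonzero terms have independent uniform signs. Hence $\mathbb EW^2\le2\mu$ and $\Pr(W>3\gamma\mu)\le\gamma/22$. On $E$,
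$$2-4L(\tilde h)=\operatorname{avg}_{A_1}\tilde h-\operatorname{avg}_{A_2}\tilde h\le\frac W\mu+\frac{2n}\mu+\frac\gamma2\le\frac W\mu+\gamma .$$
So $L(\tilde h)\ge\frac12-\gamma$ whenever $E$ holds and $W\le3\gamma\mu$.

Return to the original law. Except with probability $9\gamma/22+2(\gamma/4+\gamma/22)=\gamma$, the event $E$ holds and either there is a leak or $L(\hat h)\ge\frac12-\gamma$. Therefore
$$\mathbb E\big[(L(\hat h)+\mathbf 1_{\rm leak})\mathbf 1_E\big]\ge(1-\gamma)(\tfrac12-\gamma)>\tfrac12-2\gamma ,$$
and some assignment in $E$ satisfies the claim. ∎

### C.2 Proof of Theorem 3

**The chain.** Put $\theta=8\gamma\le1/2$ and note that $K\ge2$. The types are $1,\dots,K$ and the two special types, which count as larger than $K$. Set
$$\Pr(\text{type}=k\mid\text{type}\ge k)=\begin{cases}2\theta/(1+\theta),&k<K,\\ \theta,&k=K.\end{cases}$$
The special types share the remaining probability equally. Since $(1-\theta)/(1+\theta)\ge\exp(-3\theta)$ for $\theta\le1/2$,
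$$2\alpha=\Big(\frac{1-\theta}{1+\theta}\Big)^{K-1}(1-\theta)\ge\exp(-3\theta K)\ge8/\rho .$$

Let $h^\star$ equal $(-1)^{k-1}$ on type $k$, $\theta$ on $A_1$, and $-\theta$ on $A_2$. Then $L(h^\star)=\frac12-4\gamma$. For a random type,
$$\mathbb E[h^\star(x)\mid\text{type}(x)>k]=(-1)^k\theta,\qquad0\le k<K. \tag{11}$$
This is immediate for $k=K-1$. It follows for smaller $k$ by backward induction, since $\frac{2\theta}{1+\theta}-\frac{1-\theta}{1+\theta}\,\theta=\theta$.

For $0\le k<K$, let $h_k$ equal $h^\star$ on types at most $k$ and $(-1)^k\theta$ elsewhere. Put $h_K=h^\star$. Agent 1 owns the even indices below $K$, agent 2 owns the odd ones, and both own $K$. The class $\mathcal H_i$ consists of the $h_k$ whose index agent $i$ owns. Note that **all models in $\mathcal H_i$ agree on $A_i$.**

**The learners.** Let $\Lambda=\lceil2(K/\tau)^2\ln(8K^2Q/\gamma)\rceil$. Given a dataset $w$, put $\omega(x)=w(x,+1)-w(x,-1)$. Then $\langle w,\ell_h\rangle$ equals a constant minus $\frac12\sum_x\omega(x)h(x)$.

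Call $x$ *heavy* if $|\omega(x)|>1/\Lambda$, and *light* otherwise. Among its own indices, $\mathrm{fit}_i$ selects the smallest maximizer of
$$\sum_{x\text{ light}}\omega(x)h_k(x)-\tau k/K. \tag{12}$$
It returns $h_k$, overwritten by $\operatorname{sign}\omega(x)$ on heavy inputs. The offset is at most $\tau$, and overwriting cannot increase the loss, so (1) holds.

Let $\mathcal G$ consist of the $h_k$ with at most $\Lambda$ inputs overwritten. The $K+1$ base models contribute at most $\sqrt{2\ln(2K+2)/m}$ to the Rademacher average. Overwriting changes the loss on at most $2\Lambda$ distinct examples. Grouping equal examples and applying Cauchy–Schwarz bounds its contribution by $\sqrt{2\Lambda/m}$. Thus $d=O(\Lambda)$.

**An ideal run.** Work under the planted law, and give the agents the full table of values of every model they obtain. In the *ideal run*, fits in round $r$ maximize (12) only over the agent's indices $k\le r$. Let $\tilde h$ be the output of this run.

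Let $\mathcal F_k$ be generated by the samples, the coins, and the values $\min\{\text{type}(x),k+1\}$ for all $x$. For $k<K$, the model $h_k$ is $\mathcal F_k$-measurable. By induction, the ideal run up to the end of round $r$ is $\mathcal F_r$-measurable. There are at most $K-1$ rounds, so $\tilde h$ is determined by the samples, coins and merged types.

**Comparing the runs.** Fix a round $r$ and an agent $i$. Let $k_0\in\{r-1,r\}$ be the index that this agent owns. Its knowledge at the start of the round is $\mathcal F_{k_0}$-measurable, and its ideal fits use only indices up to $k_0$. Hence every dataset it submits in this round is $\mathcal F_{k_0}$-measurable.

Consider one such dataset that contains no input from the other agent's sample. For an index $k>k_0$ owned by agent $i$, put
$$Z=\sum_{x\text{ light}}\omega(x)\big(h_k(x)-h_{k_0}(x)\big).$$
Terms from the agent's own sample vanish, since its models agree on $A_i$. Given $\mathcal F_{k_0}$, the other terms are independent. They have mean zero by (11) and the tower rule. Each lies in an interval of length $2|\omega(x)|$, and $\sum_{x\text{ light}}\omega(x)^2\le1/\Lambda$. Hoeffding's inequality gives
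$$\Pr(Z>\tau/K\mid\mathcal F_{k_0})\le\exp\big(-\Lambda\tau^2/(2K^2)\big)\le\frac{\gamma}{8K^2Q}.$$
If $Z\le\tau/K$ for all such $k$, then no index above $k_0$ beats $k_0$ in (12). The real and ideal learners then return the same model.

Take a union bound over rounds, agents, positions of calls within a round, and indices. There are at most $2K^2Q$ combinations. Except with probability $\gamma/4$, the two learners agree on every call of the ideal run that is not a leak. In that case the first call at which the runs differ, if there is one, is a leak in both runs. Lemma 8 now gives
$$\mathbb EL(\hat h)+\Pr(\mathrm{leak})>\tfrac12-2\gamma=L(h^\star)+2\gamma .\qquad∎$$

### C.3 Proof of Theorem 4

**(a)** Use the two special types with $\alpha=4/\rho$, and one further type. Put $h^+=\mathbf 1_{A_1}+\mathbf 1_{A_2}$ and $h^\star=\mathbf 1_{A_1}-\mathbf 1_{A_2}$, so that $L(h^\star)=0$. Both agents minimize exactly over $\{h^+,-h^+,h^\star\}$, breaking ties in this order.

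In the ideal run they minimize over $\{h^+,-h^+\}$. Its output is determined by the samples, coins and merged types. Under the planted law, each newly submitted input outside the samples lies in $A_1\cup A_2$ with conditional probability $8/\rho$. So some such input is submitted with probability at most $1/64$.

If this does not happen, then on every call that is not a leak, $h^\star$ coincides with $h^+$ for agent 1 and with $-h^+$ for agent 2. The real learner therefore gives the ideal answer. Apply Lemma 8 with $\gamma=1/16$.

**(b)** Draw independent uniform signs $\sigma(x)$ and put $h^\star=\theta\sigma$. Let $D_1=\pi$. Let $D_2$ have a uniform input $x$ with label $\sigma(x)$. Take $\mathcal H_1=\{0,h^\star\}$ and $\mathcal H_2=\{0\}$. Then $L(h^\star)=\frac12-\frac\theta4$. Since $\mathrm{disc}_2\equiv0$, the two terms of (2) are $0$ and $\theta$, so $\Delta_B(h^\star)=\theta/2$.

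Agent 2's learner always returns $0$. Agent 1 uses the learner of C.2 with $K=1$, $h_0=0$, $h_1=h^\star$ and $\Lambda=\lceil2\tau^{-2}\ln(Q/\xi)\rceil$. In the ideal run it always selects $h_0$.

Given the samples, the ideal run is independent of the signs outside agent 2's sample. So its output has expected risk at least $\frac12-n/|\mathcal X|\ge\frac12-\xi$. By Hoeffding's inequality as above, the runs differ without a leak with probability at most $Q\exp(-\Lambda\tau^2/2)\le\xi$. Hence
$$\mathbb EL(\hat h)+\Pr(\mathrm{leak})\ge\tfrac12-2\xi=L(h^\star)+\tfrac12\Delta_B(h^\star)-2\xi$$
on average over $\sigma$, and therefore for some fixed $\sigma$. ∎

### C.4 Private protocols rarely leak

Suppose each agent's view is $(\varepsilon,\delta)$-differentially private in the other agent's sample, and its fits involve at most $U$ inputs in total. Fix one example of the other agent, and run the protocol with that example replaced by an independent copy. The original input is independent of this run, so it is submitted with probability at most $U\rho/|\mathcal X|$. Privacy and a union bound give
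$$\Pr(\mathrm{leak})\le2n\big(\exp(\varepsilon)\,U\rho/|\mathcal X|+\delta\big).$$
This is below $\gamma$ when $\delta\le\gamma/(4n)$ and $\mathcal X$ is large enough. For RKD, $n$ and $U$ do not depend on $|\mathcal X|$, and they grow only like $\sqrt{\ln(1/\delta)}$ as $\delta\to0$. So RKD belongs to the class of protocols covered by the lower bounds.
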